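# Noise Rectification in Adaptive Stochastic ADMM: Sharp Limits of the Continuous-Time Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fixed parameters, the standard, linearized and gradient-based stochastic ADMM share one continuous-time model, and it has been proposed to tune the parameters by controlling that model. We determine how far the model extends when the parameters may depend on the past of the run. We treat smooth convex problems whose sample gradients have uniformly linear growth, and compact parameter ranges on which the residual contracts. The model is valid for all tuning rules exactly when the relaxation parameter equals one throughout the range or an explicit matrix is constant on it. Otherwise the residual can turn centered noise into a drift. We bound the resulting error by the variation of this matrix. The bound is attained in order on every problem started at a minimizer with nondegenerate noise. We also classify the continuous and threshold rules that read only the current scaled residual and use relaxation at zero residual. Every such rule that changes the matrix fails, almost surely, to converge to the solution of some Bernoulli mean estimation problem.

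## 1 Introduction

The stochastic alternating direction method of multipliers (ADMM) is a standard tool for regularized learning from streaming data. Its performance depends on several parameters, which one would like to adjust during the run. Consider

$$
\min_{x\in\mathbb R^d}\ V(x):=\mathbb E_\xi f(x,\xi)+g(Ax), \tag{1.1}
$$

where $f(\cdot,\xi)$ and $g$ are convex and $A\in\mathbb R^{m\times d}$. ADMM introduces the constraint $z=Ax$, a multiplier $\lambda$ and the residual $r=Ax-z$.

We study the generalized stochastic ADMM (G-sADMM) of Li [1] and Zhou, Yuan, Li and Sun [2], with parameters that vary in time. Put $S=A^\top A$ and fix $\omega,\omega_1\in[0,1]$. Step $k$ uses a penalty $\rho_k$, a proximal weight $c_k\rho_k$, a relaxation parameter $\alpha_k$ and a new independent sample $\xi_{k+1}$. With $M_k=c_kI+(1-\omega)S$, it reads

$$
\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_x\Big\{(1-\omega_1)f(x,\xi_{k+1})+\omega_1\langle f'(x_k,\xi_{k+1}),x\rangle\\
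&\hspace{5em}+\langle\lambda_k+\rho_kr_k,Ax\rangle+\tfrac{\rho_k}2\|x-x_k\|_{M_k}^2\Big\},\\
z_{k+1}&=\operatorname*{argmin}_z\Big\{g(z)-\langle\lambda_k,z\rangle+\tfrac{\rho_k}2\|\alpha_kAx_{k+1}+(1-\alpha_k)z_k-z\|^2\Big\},\\
\lambda_{k+1}&=\lambda_k+\rho_k\big(\alpha_kAx_{k+1}+(1-\alpha_k)z_k-z_{k+1}\big).
\end{aligned}\tag{1.2}
$$

As usual, the unscaled multiplier is kept when the penalty changes. The scheme contains three familiar methods:

- the *standard* stochastic ADMM, $\omega=\omega_1=0$ and $c_k=0$;
- the *linearized* stochastic ADMM, $\omega=1$ and $\omega_1=0$;
- the *gradient-based* stochastic ADMM, $\omega=\omega_1=1$.

We call $\epsilon_k=1/\rho_k$ the *step size* and $\theta_k=(c_k,\alpha_k)$ the *setting*. A *rule* chooses both from $\xi_1,\dots,\xi_k$, before the next sample is drawn. In stochastic gradient descent (SGD), a step size chosen in this way leaves the noise centered. We ask whether the same holds for (1.2).

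## 2 Main results

For fixed parameters, [1, 2] derive a stochastic modified equation (SME) for G-sADMM. Section 5.3 of [1] writes $\epsilon_k=\epsilon u_k$ with $u_k\in(0,1]$ and proposes to tune the algorithm through the controlled equation

$$
\widehat M(\theta_t)\,dX_t=-u_t\nabla V(X_t)\,dt+u_t\sqrt\epsilon\,\sigma(X_t)\,dW_t,\qquad
\widehat M(\theta)=cI+\Big(\frac1\alpha-\omega\Big)S. \tag{2.1}
$$

Here $\Sigma=\sigma\sigma^\top$ is the covariance of $f'(x,\xi)$. In (2.1), reducing the step size and enlarging $\widehat M$ through $c$ or $\alpha$ are interchangeable. The schedules derived in [1] are deterministic and slow. We show that the extension to general rules is governed by the matrix

$$
N(\theta):=\alpha\widehat M(\theta)=\alpha cI+(1-\alpha\omega)S. \tag{2.2}
$$

Under the smoothness and stability assumptions of Section 3.1, we prove the following.

1. Equation (2.1) is valid for all rules with settings in a compact set if and only if $\alpha\equiv1$ or $N$ is constant on that set (Corollary 3.1).

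2. On a fixed time interval, G-sADMM stays within $O(\epsilon(1+\Lambda))$ of preconditioned SGD, where $\Lambda$ is a weighted total variation of $N(\theta_k)$. The term $\epsilon\Lambda$ is attained on every problem started at a minimizer with nondegenerate noise (Theorems 3.1 and 3.2).

3. Let $V$ be strongly convex and $\epsilon_k=\gamma/(k+\gamma)$ with $\gamma$ large. Parameter changes of size $k^{-\beta}$, $\beta>0$, give mean squared error $O(k^{-\min(1,2\beta)})$. With nondegenerate noise, the exponent is sharp for $\beta\le1/2$ (Theorem 3.3).

4. Let the setting be a continuous or threshold function of the current scaled residual, with $\alpha\ne1$ at zero residual, and let the step sizes decrease regularly. The method converges to the minimizer of every strongly convex problem if and only if the rule keeps $N$ constant (Theorem 3.4).

### 2.1 Contributions

The mechanism is that a relaxed step leaves part of its gradient sample in the residual. Later steps transfer this part to $x$, with a weight determined by $N$. A rule that reads the residual can therefore choose the weight of a sample after seeing it, although it never looks ahead.

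This separates the variants that the fixed-parameter theory unifies. The standard stochastic ADMM has $N=S$ and follows (2.1) under every rule. The linearized and gradient-based methods in general do not. The failure is not confined to adversarial rules, since Theorem 3.4 covers every rule in a natural class. In Section 5.1, a safeguard that takes one cautious step after each large residual estimates the mean $1/4$ as $11/50$ in the small-step limit.

### 2.2 Related work

Continuous-time models of deterministic ADMM appear in [3, 4]. The SME for SGD, and its use for optimal control over nonrandom schedules, is due to Li, Tai and E [5]. The closest works are [1, 2]. Their approximation theorems concern fixed parameters, and our one-step analysis starts from their residual recursion.

For deterministic standard ADMM, Eckstein and Bertsekas [6] allow any relaxation sequence in a compact subset of $(0,2)$. Adaptive penalties and relaxations are analyzed in [7, 8] under summability conditions on the parameter changes. An adaptive deterministic linearized method is given in [9]. An equilibrium bias in primal-dual dynamics with sampled constraints is studied in [10]. Our constraint is exact.

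It is known in other settings that adaptation can bias an average. Step sizes that depend on the current gradient can destroy convergence [11], and momentum retains such a correlation even when the scaling is delayed [12]. Adaptive Markov chain Monte Carlo uses a diminishing adaptation condition for a similar reason [13]. State-dependent friction produces a noise-induced drift in the small-mass limit [14]. Our upper bounds use the corrector and summation-by-parts technique of stochastic approximation [15]. To our knowledge, the role of $N$, the matching lower bounds and the classification of residual rules are new.

## 3 Continuous-time approximation to adaptive stochastic ADMM

### 3.1 Stable settings, rules and the controlled modified equation

**Assumption I.** The functions $g$ and $f(\cdot,\xi)$ are convex and have Lipschitz gradients, uniformly in $\xi$. The vector $f'(0,\xi)$ is bounded uniformly in $\xi$. The matrix $A$ has full column rank. We start from a deterministic $x_0$, with $z_0=Ax_0$ and $\lambda_0=g'(z_0)$.

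Write $v(x,\xi)=f'(x,\xi)+A^\top g'(Ax)$, so that $\mathbb Ev(x,\xi)=\nabla V(x)$. A minimizer $x_*$ of $V$ is *noisy* if $\Sigma(x_*)$ is positive definite.

**Assumption II.** All settings lie in a compact set $\mathcal P\subset[0,\infty)\times(0,2)$. On $\mathcal P$, the matrix $M=cI+(1-\omega)S$ is positive definite, and for some $\mu\in[1/2,1)$,

$$
\|(1-\alpha)(I-AM^{-1}A^\top)\|\le\mu. \tag{3.1}
$$

Condition (3.1) says that the residual recursion of [1] contracts. It follows from the usual choice $c\ge\omega\|A\|^2$.

For each setting define

$$
K=(1-\alpha)(I-SM^{-1}),\qquad B=(1-\alpha)SM^{-1},\qquad L=N^{-1}.
$$

These matrices are diagonal in a fixed orthonormal eigenbasis of $S$. We have $\|K\|\le\mu$ and

$$
N=\alpha M+(1-\alpha)S=(I-K)M.
$$

Hence $N$ and $\widehat M$ are uniformly positive definite on $\mathcal P$. The matrix $B$ is invertible when $\alpha\ne1$. Subscripts and superscripts indicate the setting, as in $N_k=N(\theta_k)$ and $N^\circ=N(\theta^\circ)$.

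Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_k$. A rule is an adapted sequence $(\epsilon_k,\theta_k)\in(0,1]\times\mathcal P$. We measure its change at step $k\geq1$ by

$$
\nu_k=|1-\alpha_{k-1}|\,\|N_k-N_{k-1}\|.
$$

The discrete counterpart of (2.1) is preconditioned SGD with the same samples and parameters:

$$
y_{k+1}=y_k-\epsilon_k\widehat M_k^{-1}v(y_k,\xi_{k+1}),\qquad y_0=x_0. \tag{3.2}
$$

In (2.1) we take $X_0=x_0$ and $(u_t,\theta_t)=(u_k,\theta_k)$ for $k\epsilon\le t<(k+1)\epsilon$. We allow any solution driven by a Brownian motion in a filtration to which these controls are adapted.

### 3.2 Main results

Fix $T>0$ and put $n=\lfloor T/\epsilon\rfloor$ and $\Lambda=\sum_{1\le k<n}\nu_k$.

**Theorem 3.1 (Upper bound).** *Under Assumptions I and II there are $C,\bar\epsilon>0$ such that, for $\epsilon\le\bar\epsilon$ and every rule with $\epsilon_k\le\epsilon$,*

$$
\max_{k\le n}\|x_k-y_k\|\le C\epsilon(1+\Lambda)\quad\text{almost surely}, \tag{3.3}
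$$

$$
\Big\|\max_{k\le n}\|x_k-X_{k\epsilon}\|\Big\|_{L^2}\le C\big(\sqrt\epsilon+\epsilon\|\Lambda\|_{L^2}\big). \tag{3.4}
$$

The lower bounds use the following construction. Take settings $\theta^\circ,\theta'\in\mathcal P$ with $\alpha^\circ\ne1$, a unit vector $e$ and an integer $\ell\ge2$. A *ratchet block* consists of $\ell$ steps, of which the first $\ell-1$ use $\theta^\circ$. The last step, with index $k$, uses $\theta'$ if

$$
\big\langle e,(L'-L^\circ)(K'-I)A^\top r_k\big\rangle>0, \tag{3.5}
$$

and uses $\theta^\circ$ otherwise. A block reads one bit of the residual and needs no knowledge of $f$ or $g$.

**Theorem 3.2 (Lower bound).** *Let Assumptions I and II hold, let $x_0=x_*$ be a noisy minimizer, and let $\epsilon_k\equiv\epsilon$. Suppose $\alpha^\circ\ne1$ and $(N'-N^\circ)e\ne0$. There are $\kappa,C,\ell_0>0$ such that, for all small $\epsilon$ and all $\ell_0\le\ell\le T/\epsilon$, repeating the ratchet block gives*

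$$
\epsilon\Lambda\le\frac C\ell,\qquad \max_{k\le n}\mathbb E\|x_k-y_k\|\ge\frac\kappa\ell-C\epsilon.
$$

Thus (3.3) is sharp for every variation budget between a large constant and order $1/\epsilon$. In the worst case over rules, an error $O(\epsilon)$ requires $\Lambda=O(1)$. An error below the fluctuation scale $\sqrt\epsilon$ requires $\Lambda=o(\epsilon^{-1/2})$.

Call (2.1) *valid on $\mathcal P$* if

$$
\max_{k\le n}|\mathbb E\varphi(x_k)-\mathbb E\varphi(X_{k\epsilon})|\to0\qquad(\epsilon\to0)
$$

for all $f,g$ satisfying Assumption I, all $x_0$ and $T$, all families of rules with $\epsilon_k\le\epsilon$, and all $C^1$ functions $\varphi$ whose gradient has polynomial growth.

**Corollary 3.1 (Exact range of validity).** *Under Assumption II, (2.1) is valid on $\mathcal P$ if and only if $\alpha\equiv1$ on $\mathcal P$ or $N$ is constant on $\mathcal P$.*

Outside this range, a continuous-time limit need not be a descent curve. It can climb, or run around a closed loop.

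**Corollary 3.2 (Every slow curve is a limit).** *Let Assumptions I and II hold and let $x_*$ be a noisy minimizer. Suppose $\alpha^\circ\ne1$ and $N'-N^\circ$ is invertible. There is $s>0$ with the following property. For every $T$ and every $s$-Lipschitz curve $\chi:[0,T]\to\{x:\|x-x_*\|\le s\}$, there are rules with $\epsilon_k\equiv\epsilon$ and $\theta_k\in\{\theta^\circ,\theta'\}$ such that, starting from $x_0=\chi(0)$,*

$$
\max_{k\le n}\|x_k-\chi(k\epsilon)\|\to0\quad\text{in probability as }\epsilon\to0.
$$

### 3.3 Decreasing step sizes and residual feedback

Call a deterministic sequence $\epsilon_k\in(0,1]$ *regular* if

$$
\sum_k\epsilon_k=\infty,\qquad\sum_k\epsilon_k^2<\infty,\qquad\epsilon_{k+1}/\epsilon_k\to1.
$$

**Theorem 3.3 (The cost of adaptation).** *Let Assumptions I and II hold. Let $V$ be strongly convex with minimizer $x_*$, and let the step sizes be regular.*

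*(i) If $\nu_k\le\delta_k$ for a deterministic sequence $\delta_k\to0$, then $x_k\to x_*$ in $L^2$. If also $\sum_k\epsilon_k\delta_k^2<\infty$, then $x_k\to x_*$ almost surely. For $\epsilon_k=\gamma/(k+\gamma)$ with $\gamma$ large enough, and $\delta_k=O(k^{-\beta})$ with $\beta>0$,*

$$
\mathbb E\|x_k-x_*\|^2=O\big(k^{-\min(1,2\beta)}\big).
$$

*(ii) Suppose $x_*$ is noisy and $\mathcal P$ contains a segment starting at a setting $\theta^\circ$ with $\alpha^\circ\ne1$. Suppose the derivative of $N$ along the segment is nonzero at $\theta^\circ$. For every $\gamma>0$ and $0\le\beta\le1/2$, there is a rule with $\epsilon_k=\gamma/(k+\gamma)$ and $\|\theta_k-\theta^\circ\|\le Ck^{-\beta}$ such that*

$$
\limsup_{k\to\infty}k^{\beta}\,\mathbb E\|x_k-x_*\|>0.
$$

In particular, convergence of the parameters does not suffice to preserve the rate $1/k$.

We now turn from the worst rule to a given rule. A *residual rule* has the form

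$$
\theta_k=\pi(q_k),\qquad q_k=\rho_kA^\top r_k,\qquad\pi:\mathbb R^d\to\mathcal P.
$$

The vector $q_k$ is the force that the penalty term exerts on $x$ in (1.2). We call $\pi$ a *threshold rule* if, for some norm $|\cdot|$ and numbers $0=t_0<t_1<\dots<t_J=\infty$, it is constant on each set $\{t_{i-1}\le|q|<t_i\}$.

**Theorem 3.4 (Classification of residual rules).** *Let $A$ have full column rank and let Assumption II hold. Let $\pi$ be a continuous rule or a threshold rule whose relaxation parameter at $q=0$ is not $1$.*

*(i) If $N\circ\pi$ is constant, then $x_k\to x_*$ almost surely for every strongly convex problem satisfying Assumption I and all regular step sizes.*

*(ii) Otherwise there are $b\in\mathbb R^d$, $\eta\in(0,1)$ and $s>0$ such that the problem*

$$
f(x,\xi)=\tfrac12\|x-\xi b\|^2,\qquad\xi\sim\mathrm{Bernoulli}(\eta),\qquad g=0 \tag{3.6}
$$

*has the following property. For every $x_0$ and all regular step sizes,*

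$$
\limsup_{k\to\infty}\|x_k-x_*\|\ge s\quad\text{almost surely}.
$$

*Moreover, there is $T$ such that, with $\epsilon_k\equiv\epsilon$ and $x_0=x_*$, the probability that $\max_{k\le T/\epsilon}\|x_k-x_*\|>s$ tends to one as $\epsilon\to0$.*

**Remark 3.1.** In (3.6) the residual stays in the range of $A$, where $\rho_k\|r_k\|$ is a norm of $q_k$. Part (ii) therefore also covers continuous and threshold functions of $\rho_k\|r_k\|$.

## 4 Proofs of the main theorems and corollaries

We write $C$ and $\kappa$ for large and small positive constants, which may change from line to line. Put

$$
p_k=A^\top r_k,\qquad v_{k+1}=v(x_k,\xi_{k+1}),\qquad h_k=\|r_k\|+\epsilon_k\|v_{k+1}\|.
$$

Assumption I gives $\|v_{k+1}\|\le C(1+\|x_k\|)$.

**Proposition 4.1.** *For every rule, $\|x_{k+1}-x_k\|\le Ch_k$ and*

$$
r_{k+1}=(1-\alpha_k)\big[(I-AM_k^{-1}A^\top)r_k-\epsilon_kAM_k^{-1}v_{k+1}\big]+O(\epsilon_kh_k), \tag{4.1}
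$$

$$
p_{k+1}=K_kp_k-\epsilon_kB_kv_{k+1}+O(\epsilon_kh_k), \tag{4.2}
$$

$$
x_{k+1}-x_k=-\epsilon_k\widehat M_k^{-1}v_{k+1}+L_k(p_{k+1}-p_k)+O(\epsilon_kh_k). \tag{4.3}
$$

*The constants are deterministic and do not depend on the rule.*

*Proof.* The last two updates in (1.2) give $\lambda_k=g'(z_k)$ for all $k$. With $\Delta x=x_{k+1}-x_k$ and $\Delta z=z_{k+1}-z_k$, the optimality conditions become

$$
\begin{aligned}
M_k\Delta x+(1-\omega_1)\epsilon_k\big[f'(x_{k+1},\xi_{k+1})-f'(x_k,\xi_{k+1})\big]
&=-p_k-\epsilon_kv_{k+1}-\epsilon_kA^\top\big[g'(z_k)-g'(Ax_k)\big],\\
\Delta z+\epsilon_k\big[g'(z_{k+1})-g'(z_k)\big]&=\alpha_k(r_k+A\Delta x).
\end{aligned}
$$

Pair these with $\Delta x$ and $\Delta z$ respectively. Monotonicity of the gradients yields $\|\Delta x\|+\|\Delta z\|\le Ch_k$. The Lipschitz bounds and $r_{k+1}=r_k+A\Delta x-\Delta z$ then give

$$
M_k\Delta x=-p_k-\epsilon_kv_{k+1}+O(\epsilon_kh_k),\qquad
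r_{k+1}=(1-\alpha_k)(r_k+A\Delta x)+O(\epsilon_kh_k).
$$

Substitution proves (4.1), and multiplication by $A^\top$ proves (4.2). The same two relations give

$$
p_{k+1}-p_k=-\alpha_kp_k+(1-\alpha_k)S\Delta x+O(\epsilon_kh_k)=N_k\Delta x+\alpha_k\epsilon_kv_{k+1}+O(\epsilon_kh_k).
$$

Multiplication by $L_k$ proves (4.3). ∎

We record three consequences. From (4.1) and $\|L_k-L_{k-1}\|\le C\|N_k-N_{k-1}\|$,

$$
\|r_{k+1}\|\le(\mu+C\epsilon_k)\|r_k\|+C\epsilon_k(1+\|x_k\|), \tag{4.4}
$$

$$
\|(L_k-L_{k-1})p_k\|\le C(\nu_k+\epsilon_{k-1})h_{k-1}. \tag{4.5}
$$

For a fixed setting $\theta^\circ$, put $w_k=x_k-L^\circ p_k$. Then (4.3) reads

$$
w_{k+1}-w_k=-\epsilon_k\widehat M_k^{-1}v_{k+1}+J_k+O(\epsilon_kh_k),\qquad J_k:=(L_k-L^\circ)(p_{k+1}-p_k). \tag{4.6}
$$

The term $J_k$ is what (2.1) omits.

**Proof of Theorem 3.1.** Let $H_k=1+\max_{j\le k}\|x_j\|$. For small $\epsilon$, (4.4) and $r_0=0$ give $\|r_k\|\le C\epsilon H_k$. Hence $H_{k+1}\le(1+C\epsilon)H_k$, and

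$$
\|x_k\|\le C,\qquad h_k\le C\epsilon\qquad(k\le n). \tag{4.7}
$$

Summation by parts gives

$$
\sum_{j<k}L_j(p_{j+1}-p_j)=L_{k-1}p_k-\sum_{1\le j<k}(L_j-L_{j-1})p_j.
$$

By (4.5) and (4.7), this has norm at most $C\epsilon(1+\Lambda)$. Summing (4.3) and subtracting (3.2), we get

$$
\|x_k-y_k\|\le C\epsilon\sum_{j<k}\|x_j-y_j\|+C\epsilon(1+\Lambda).
$$

Gronwall's inequality proves (3.3).

Linear growth of the coefficients bounds $y_k$ and all moments of $X_t$ on $[0,T]$, uniformly over the controls. By Doob's inequality, the suprema of the two martingales

$$
\sum_{j<k}\epsilon_j\widehat M_j^{-1}\big(v(y_j,\xi_{j+1})-\nabla V(y_j)\big),\qquad
\sqrt\epsilon\int_0^tu_\tau\widehat M(\theta_\tau)^{-1}\sigma(X_\tau)\,dW_\tau
$$

have $L^2$ norm $O(\sqrt\epsilon)$. Up to these martingales and an error $O(\epsilon)$, the processes $y_{\lfloor t/\epsilon\rfloor}$ and $X_t$ solve the same integral equation with Lipschitz drift. Gronwall's inequality and (3.3) prove (3.4). ∎

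If $x_0=x_*$ is a minimizer, the constant path solves that integral equation. The same argument then gives, for all adapted controls,

$$
\mathbb E\max_{k\le n}\|y_k-x_*\|^2+\mathbb E\sup_{t\le T}\|X_t-x_*\|^2\le C\epsilon. \tag{4.8}
$$

The next proposition shows that each ratchet block produces a displacement of order $\epsilon$.

**Proposition 4.2.** *Let $x_*$ be a noisy minimizer and let $\alpha^\circ\ne1$. Consider a ratchet block with last step $k$. Suppose that at all its steps $j$ the step sizes are deterministic and*

$$
\epsilon\le\epsilon_j\le2\epsilon,\qquad\mathbb E\|r_j\|\le R\epsilon,\qquad\mathbb E\|x_j-x_*\|\le D\le1.
$$

*Then*

$$
\mathbb E\langle e,J_k\rangle\ge\epsilon\,\|(N'-N^\circ)e\|\,\big[\kappa_0-C_R(\mu^\ell+D+\epsilon)\big],
$$

*where $\kappa_0>0$ and $C_R$ do not depend on $\ell,\epsilon,D,e$ or $\theta'$.*

*Proof.* Put $\psi=(L'-L^\circ)e$ and $\phi=(K'-I)\psi$. The matrices commute, so $\|\psi\|$, $\|\phi\|$ and $\|(N'-N^\circ)e\|$ are uniformly comparable. Within the block, $\mathbb Eh_j\le C_R\epsilon$ and $\mathbb E\|\nabla V(x_j)\|\le CD$.

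The event (3.5) is $\{\langle\phi,p_k\rangle>0\}$ and belongs to $\mathcal F_k$. By (4.2),

$$
\mathbb E\langle e,J_k\rangle\ge\mathbb E\langle\phi,p_k\rangle^+-C_R\|\psi\|\epsilon(D+\epsilon). \tag{4.9}
$$

The preceding $\ell-1$ steps use the deterministic matrices $K^\circ$ and $B^\circ$. Taking expectations in (4.2) and iterating gives

$$
\|\mathbb Ep_k\|\le C_R\epsilon(\mu^\ell+D+\epsilon). \tag{4.10}
$$

Next let $\zeta=\langle B^\circ\phi,v(x_*,\xi_k)\rangle$. This variable is centered and independent of $\mathcal F_{k-1}$. Since $B^\circ$ and $\Sigma(x_*)$ are invertible, compactness of the unit sphere gives $\mathbb E|\zeta|\ge\kappa\|\phi\|$. For every real $t$,

$$
\mathbb E|t-\zeta|\ge\max\big(|t|,\ \mathbb E|\zeta|-|t|\big)\ge\tfrac12\mathbb E|\zeta|.
$$

By (4.2), $\langle\phi,p_k\rangle$ differs from $\langle\phi,K^\circ p_{k-1}\rangle-\epsilon_{k-1}\zeta$ by at most $C_R\|\phi\|\epsilon(D+\epsilon)$ in $L^1$. Conditioning on $\mathcal F_{k-1}$ therefore gives

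$$
\mathbb E|\langle\phi,p_k\rangle|\ge\epsilon\|\phi\|\big[\kappa-C_R(D+\epsilon)\big]. \tag{4.11}
$$

Insert (4.10) and (4.11) into (4.9), using $t^+=(|t|+t)/2$. ∎

**Proof of Theorem 3.2.** Each block accounts for at most two changes of setting, so $\epsilon\Lambda\le C/\ell$. Put $E=\max_{k\le n}\mathbb E\|x_k-y_k\|$. If $E$ exceeds a small fixed constant, the claim holds.

Otherwise (4.7) and (4.8) let us apply Proposition 4.2 with $D=E+C\sqrt\epsilon$. For $\ell\ge\ell_0$ and small $\epsilon$, every complete block contributes at least $\kappa\epsilon$ to $\sum_{k<n}\mathbb E\langle e,J_k\rangle$. There are at least $T/(2\epsilon\ell)$ such blocks, and $J_k=0$ on an incomplete final block. On the other hand, (4.6) and (3.2) give

$$
\sum_{k<n}J_k=x_n-y_n+\epsilon\sum_{k<n}\widehat M_k^{-1}\big(v(x_k,\xi_{k+1})-v(y_k,\xi_{k+1})\big)+O(\epsilon).
$$

Hence $\kappa T/(2\ell)\le(1+CT)E+C\epsilon$. ∎

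**Proof of Corollary 3.1.** In either stated case, $\Lambda=0$ for every rule. Validity follows from (3.4), the moment bounds and the Cauchy–Schwarz inequality.

Otherwise $\mathcal P$ contains $\theta^\circ$ with $\alpha^\circ\ne1$ and $\theta'$ with $N'\ne N^\circ$. Take any problem with a noisy minimizer and apply Theorem 3.2 with $\ell$ fixed. By (4.8), $\max_k\mathbb E\|x_k-x_*\|^2$ stays bounded away from zero, while $\sup_t\mathbb E\|X_t-x_*\|^2\le C\epsilon$. Validity fails for $\varphi(x)=\|x-x_*\|^2$. ∎

**Proof of Corollary 3.2.** Extend $\chi$ as a constant after time $T$ and put $E_i=w_{i\ell}-\chi(i\ell\epsilon)$, so that $E_0=0$. Let block $i$ be a ratchet block with $e=-E_i/\|E_i\|$, and with any $e$ if $E_i=0$. Take $s\le1/3$ and let $i_*$ be the first index with $\|E_i\|>s$.

As long as $\|x_j-x_*\|\le1$, (4.4) gives $\|r_j\|\le R\epsilon$ and $\|x_{j+1}-x_j\|\le C\epsilon$. These constants do not depend on $\ell$, $s$ or $T$. By induction, for small $\epsilon$ we have $\|x_j-x_*\|\le3s$ throughout every block $i<i_*$.

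Apply Proposition 4.2 conditionally on $\mathcal F_{i\ell}$, with $D=3s$. Invertibility of $N'-N^\circ$ makes the bound uniform in $e$. Choose first $\ell$ large and then $s$ small. For small $\epsilon$, (4.6) gives, on $\{i<i_*\}$,

$$
\mathbb E[\langle e,E_{i+1}-E_i\rangle\mid\mathcal F_{i\ell}]\ge\kappa\epsilon-C\ell\epsilon(s+\epsilon)\ge0.
$$

With $\ell$ fixed, $\|E_{i+1}-E_i\|\le C\epsilon$. Hence $\mathbb E[\|E_{i+1}\|^2\mid\mathcal F_{i\ell}]\le\|E_i\|^2+C\epsilon^2$ on the same event.

Put $I_\epsilon=\lceil T/(\ell\epsilon)\rceil$. Then $\|E_{i\wedge i_*}\|^2+C\epsilon^2(I_\epsilon-i)$ is a nonnegative supermartingale for $i\le I_\epsilon$. The maximal inequality gives

$$
\mathbb P\Big(\max_{i\le I_\epsilon}\|E_i\|>t\Big)\le C_T\epsilon/t^2\qquad(0<t\le s).
$$

Within a block $i<i_*$, the vector $x_k-\chi(k\epsilon)$ differs from $E_i$ by $O(\epsilon)$. ∎

**Proof of Theorem 3.3.** Since $\epsilon_k\to0$ and $\epsilon_{k+1}/\epsilon_k\to1$, iterating (4.4) gives some $\mu_1<1$ such that, for every rule with these step sizes,

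$$
\|r_k\|\le C\epsilon_k\sum_{j<k}\mu_1^{k-j}(1+\|x_j\|). \tag{4.12}
$$

*(i)* Let $H_k=1+\max_{j\le k}\|x_j\|_{L^2}$, which is finite by Proposition 4.1. By (4.12), $\|h_k\|_{L^2}\le C\epsilon_kH_k$. For $k\geq1$ put $\tilde w_k=x_k-L_{k-1}p_k$. Equations (4.3) and (4.5) give

$$
\tilde w_{k+1}-\tilde w_k=-\epsilon_k\widehat M_k^{-1}v(\tilde w_k,\xi_{k+1})+\epsilon_ka_k,\qquad\|a_k\|_{L^2}\le C(\delta_k+\epsilon_k)H_k.
$$

Let $U_k=V(\tilde w_k)-V(x_*)$. The matrix $\widehat M_k^{-1}$ is $\mathcal F_k$-measurable and uniformly positive definite. Smoothness, Young's inequality and strong convexity yield

$$
\mathbb E[U_{k+1}\mid\mathcal F_k]\le(1-\kappa\epsilon_k)U_k+\zeta_k,\qquad\zeta_k\ge0,\qquad\mathbb E\zeta_k\le C\epsilon_k(\delta_k^2+\epsilon_k)H_k^2. \tag{4.13}
$$

Here $\kappa$ depends only on $V$ and on the matrices $\widehat M(\theta)$, $\theta\in\mathcal P$.

Put $m_k=\max(1,\max_{1\le j\le k}\mathbb EU_j)$. Since $\|x_j-\tilde w_j\|_{L^2}\le C\epsilon_jH_j$ and $\epsilon_j\to0$, strong convexity gives $H_k^2\le Cm_k$. For large $k$ we then have $\mathbb E\zeta_k\le\kappa\epsilon_km_k$, so $\mathbb EU_{k+1}\le m_k$. Thus $m_k$ and $H_k$ are bounded, and

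$$
\mathbb EU_{k+1}\le(1-\kappa\epsilon_k)\mathbb EU_k+C\epsilon_k(\delta_k^2+\epsilon_k).
$$

This implies $\mathbb EU_k\to0$. For $\epsilon_k=\gamma/(k+\gamma)$ with $\kappa\gamma>1$ and $\delta_k=O(k^{-\beta})$, induction gives $\mathbb EU_k=O(k^{-\min(1,2\beta)})$. Both statements pass to $\mathbb E\|x_k-x_*\|^2$, because $\|x_k-\tilde w_k\|_{L^2}=O(\epsilon_k)$.

If $\sum_k\epsilon_k\delta_k^2<\infty$, then $\sum_k\mathbb E\zeta_k<\infty$. By (4.13), $U_k-\sum_{1\le j<k}\zeta_j$ is a supermartingale bounded in $L^1$. Hence $U_k$ converges almost surely, and its limit is zero. Finally $\sum_k\mathbb E\|x_k-\tilde w_k\|^2<\infty$, so $x_k\to x_*$ almost surely.

*(ii)* Write the segment as $\theta^\circ+t\dot\theta$. Choose $e$ and $t_0>0$ such that this setting lies in $\mathcal P$ and

$$
\|(N(\theta^\circ+t\dot\theta)-N^\circ)e\|\ge\kappa t\qquad(0\le t\le t_0).
$$

Use consecutive ratchet blocks of length $\ell$, with $\theta'=\theta^\circ+t_0k^{-\beta}\dot\theta$ in the block whose last step is $k$.

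Suppose that $\mathbb E\|x_k-x_*\|=o(k^{-\beta})$. Then (4.12) gives $\mathbb E\|r_k\|\le R\epsilon_k/2$ for large $k$, with $R$ independent of $\ell$. We may therefore fix $\ell$ in advance so that $C_R\mu^\ell\le\kappa_0/2$.

Let $n$ be a large multiple of $\ell$. By Proposition 4.2, each of the $n/\ell$ blocks between steps $n$ and $2n$ contributes at least $\kappa n^{-1-\beta}$ to $\sum_k\mathbb E\langle e,J_k\rangle$. Summing (4.6) gives

$$
\mathbb E\langle e,w_{2n}-w_n\rangle\ge\frac\kappa\ell\,n^{-\beta}-o(n^{-\beta})-O(1/n).
$$

The left side is $o(n^{-\beta})+O(1/n)$. This is a contradiction. ∎

**Proof of Theorem 3.4.** Part (i) is Theorem 3.3(i) with $\delta_k=0$. For part (ii), put $\theta^\circ=\pi(0)$ and write $K(q),B(q),L(q)$ for the matrices at the setting $\pi(q)$. Define

$$
\Gamma(q)=K(q)q,\qquad\Phi(q)=(L(q)-L^\circ)(K(q)-I)q,\qquad\Psi(q)=\sum_{j\ge0}\Phi(\Gamma^j(q)).
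$$

The series converges because $\|\Gamma(q)\|\le\mu\|q\|$ and $\|\Phi(q)\|\le C\|q\|$. It measures the extra displacement produced while a scaled residual $q$ decays without further noise. Since $\pi$ is continuous at zero, $\Phi(q)=o(\|q\|)$ as $q\to0$.

*Step 1: a residual with nonzero displacement.* Call $q$ *good* if $\pi$ is continuous at every point $\Gamma^j(q)$, $j\ge0$. For a continuous rule every point is good. For a threshold rule, the other points lie in countably many sets $\{q:|Pq|=t_i\}$, where $P$ is a finite product of matrices $K$ and $0<t_i<\infty$. These sets are Lebesgue null.

In both cases $\{q:L(q)\ne L^\circ\}$ has positive measure. It therefore contains a good point $q$ whose coordinates in the eigenbasis of $S$ are all nonzero. At this point $\Phi(q)\ne0$, since $K(q)-I$ is diagonal and invertible.

Because $\Phi(q)=\Psi(q)-\Psi(\Gamma(q))$, one of the good points $q$ and $\Gamma(q)$ has $\Psi\ne0$. Call it $\bar q$, and set

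$$
b=(B^\circ)^{-1}\bar q,\qquad\Theta=\|\Psi(\bar q)\|>0,\qquad e=\Psi(\bar q)/\Theta.
$$

We use this $b$ in (3.6), so $x_*=\eta b$ and $v_{k+1}=x_k-\xi_{k+1}b$. The numbers $\eta$ and $s\le\eta$ will be small. Constants in Steps 2 and 3 do not depend on them, on $x_0$ or on the step sizes.

*Step 2: the residual near the minimizer.* Since $g=0$, we have $\lambda_k=0$ and $r_k\in\operatorname{range}A$. Thus $\|r_k\|\le C\epsilon_k\|q_k\|$. Dividing (4.2) by $\epsilon_{k+1}$ shows that, for large $k$ and $\|x_k\|\le1$,

$$
\|q_{k+1}\|\le\mu_2\|q_k\|+C_1,\qquad\mu_2=(1+\mu)/2. \tag{4.14}
$$

Put $R=1+C_1/(1-\mu_2)$ and $\ell=\lceil\eta^{-1/3}\rceil$, and define the event

$$
G_k=\{\|x_k-x_*\|\le s,\ \|q_k\|\le R\}.
$$

Let $k$ exceed a deterministic threshold, which may depend on $\eta$, $s$ and the step sizes. On $G_{k-\ell}$, induction gives $\|q_j\|\le R$ and $\|x_j-x_*\|\le2s$ for $k-\ell\le j\le k$, whatever samples are drawn. In particular $\|x_j\|\le C\eta$, and (4.2) gives

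$$
\|q_{j+1}-\Gamma(q_j)-\xi_{j+1}B(q_j)b\|\le C\eta\qquad(k-\ell\le j<k). \tag{4.15}
$$

*Step 3: the mean drift.* We claim that, uniformly on $G_{k-\ell}$ and over such $k$,

$$
\mathbb E[\Phi(q_k)\mid\mathcal F_{k-\ell}]=\eta\Psi(\bar q)+o(\eta)\qquad(\eta\to0). \tag{4.16}
$$

Split according to the number of ones among $\xi_{k-\ell+1},\dots,\xi_k$.

- Two or more ones have probability at most $\ell^2\eta^2=o(\eta)$, and $\Phi(q_k)$ is bounded.
- With no ones, (4.15) gives $\|q_k\|\le R\mu^\ell+C\eta\le C\eta$. Hence $\Phi(q_k)=o(\eta)$.
- For each $0\le j<\ell$, the only one is $\xi_{k-j}$ with probability $\eta(1-\eta)^{\ell-1}=\eta(1+o(1))$. On this event $\|\Phi(q_k)\|\le C(\mu^j+\eta)$.

In the last case, fix $j$ and let $\eta\to0$. By (4.15), $q_{k-j-1}\to0$ uniformly. Continuity of $\pi$ at zero gives $q_{k-j}\to B^\circ b=\bar q$. Since $\bar q$ is good, $j$ further applications of (4.15) give $\Phi(q_k)\to\Phi(\Gamma^j(\bar q))$, again uniformly. The terms with $j\ge j_0$ contribute at most $C\eta(\mu^{j_0}+\ell\eta)$. Letting first $\eta\to0$ and then $j_0\to\infty$ proves (4.16).

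By (4.6) and (4.2), on $G_{k-\ell}$ we have $\|w_{k+1}-w_k\|\le C\epsilon_k$ and

$$
\mathbb E[w_{k+1}-w_k\mid\mathcal F_k]=\epsilon_k\Phi(q_k)+O(\epsilon_ks+\epsilon_k^2).
$$

Fix $\eta$ so that the error in (4.16) is at most $\eta\Theta/2$. Then fix $s$ as a sufficiently small multiple of $\eta$. For all large $k$,

$$
\mathbb E[\langle e,w_{k+1}-w_k\rangle\mid\mathcal F_{k-\ell}]\ge\tfrac14\eta\Theta\,\epsilon_k\quad\text{on }G_{k-\ell}. \tag{4.17}
$$

*Step 4: escape.* Let $Y_k=\mathbf 1_{G_{k-\ell}}\langle e,w_{k+1}-w_k\rangle$. Split the series

$$
\sum_k\big(Y_k-\mathbb E[Y_k\mid\mathcal F_{k-\ell}]\big) \tag{4.18}
$$

according to $k$ modulo $\ell+1$. Each part is a martingale, bounded in $L^2$ because $\sum_k\epsilon_k^2<\infty$. The series therefore converges almost surely.

Suppose $\|x_k-x_*\|\le s$ for all large $k$. Then (4.14) shows that $G_k$ holds for all large $k$, so $w_k$ is bounded. But (4.17), convergence of (4.18) and $\sum_k\epsilon_k=\infty$ force $\langle e,w_k\rangle\to\infty$. The supposed event thus has probability zero, which proves the first assertion.

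For $\epsilon_k\equiv\epsilon$ small, Steps 2 and 3 hold for every $k\ge\ell$. The sum (4.18) over $\ell\le k<n=\lfloor T/\epsilon\rfloor$ has $L^2$ norm $O(\sqrt\epsilon)$. If $x_0=x_*$ and the iterates stay within distance $s$ up to step $n$, then $q_0=0$ and (4.14) imply $G_k$ for every $k\le n$. On this event,

$$
s+O(\epsilon)\ge\langle e,w_n-w_0\rangle\ge\tfrac14\eta\Theta T-o_{\mathbb P}(1).
$$

For $T>4s/(\eta\Theta)$, its probability tends to zero. ∎

## 5 Examples

### 5.1 A toy example

Take $A=1$, $g=0$, $\omega=\omega_1=1$ and $f(x,\xi)=\frac12(x-\xi)^2$ with $\xi\sim\mathrm{Bernoulli}(1/4)$. The minimizer is $1/4$. Keep $\rho=1/\epsilon$ fixed and use the safeguard

$$
(c_k,\alpha_k)=\begin{cases}(1,\,3/2)&\text{if }\rho|r_k|<1/4\quad\text{(normal step)},\\(2,\,1)&\text{otherwise}\quad\text{(cautious step)}.\end{cases}
$$

Both settings satisfy $c\ge\|A\|^2$ and $0<\alpha<2$.

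A normal step with gradient $v$ changes $z$ by $-\frac32\epsilon v$ and leaves the residual $\frac12\epsilon v$. A cautious step that follows it, with gradient $v'$, changes $z$ by $\frac14\epsilon v-\frac12\epsilon v'$ and leaves the residual zero. While $|x_k|<1/2$, a cautious step occurs exactly when the preceding step was normal and drew $\xi=1$.

The samples thus split into independent cycles of mean length $5/4$. Since $x-z=O(\epsilon)$, the mean change of $z$ over a cycle is

$$
-\epsilon\Big[\tfrac34\cdot\tfrac32z+\tfrac14\Big(\tfrac54(z-1)+\tfrac12\big(z-\tfrac14\big)\Big)\Big]+O(\epsilon^2)
=-\tfrac{25}{16}\,\epsilon\Big(z-\tfrac{11}{50}\Big)+O(\epsilon^2).
$$

Let $|x_0|<1/2$. Apply Doob's and Gronwall's inequalities to the ends of the cycles, and the law of large numbers to their lengths. On bounded time intervals, $x_{\lfloor t/\epsilon\rfloor}$ converges uniformly in probability to the solution of

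$$
\dot X=-\tfrac54\Big(X-\tfrac{11}{50}\Big).
$$

The two settings have $\widehat M^{-1}=3/2$ and $1/2$, and are used with frequencies $4/5$ and $1/5$. Equation (2.1), driven by the same parameter path, therefore converges to

$$
\dot X=-\tfrac{13}{10}\Big(X-\tfrac14\Big).
$$

The model and the algorithm have different equilibria.

### 5.2 Discussion on safe adjustment of $\rho$, $c$ and $\alpha$

**Step size.** Changing $\rho_k$ at a fixed setting gives $\Lambda=0$. The proximal weight must then move in proportion to $\rho_k$. Holding that weight fixed instead changes $c_k$.

**Slow schedules.** Deterministic schedules of bounded variation in $\mathcal P$ give $\Lambda=O(1)$. So does a single switch from over-relaxation to under-relaxation, even at a random time. Theorem 3.1 thus supports the strategies of this kind suggested in [1], provided they stay in the stable range.

**The case $\omega=0$.** Here $N=\alpha cI+S$, so $\alpha$ may vary freely when $\alpha c$ is fixed. Any other change can be made safe with one intermediate step. From $(c,\alpha)$, first use $(\alpha c,1)$, which has the same $N$, and then choose the new setting. Both transitions have $\nu_k=0$.

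**The case $\omega=1$.** Here $N=\alpha cI+(1-\alpha)S$. If $S$ is not a multiple of the identity, $N$ determines both $\alpha$ and $c$. By Corollary 3.1, any two distinct stable settings, not both unrelaxed, then admit a rule for which (2.1) fails.

## 6 Conclusion and discussion on future work

For smooth convex problems and stable parameters, the matrix $N=\alpha\widehat M$ determines how far the continuous-time formulation of stochastic ADMM extends to adaptive tuning. Its weighted variation bounds the additional error, and this bound cannot be improved in order. Within the residual rules of Theorem 3.4, keeping $N$ constant is necessary and sufficient for convergence on all strongly convex problems.

Two questions remain open. First, Theorem 3.4 does not classify rules with memory, and Section 5.2 shows that some of these can change $N$ safely. Second, our proofs require a Lipschitz gradient of $g$. At a kink of a nonsmooth regularizer the multiplier can also store noise, and we do not know which adjustments are safe there.

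## References

[1] C. J. Li. A general continuous-time formulation of stochastic ADMM and its variants. arXiv:2404.14358, 2024.

[2] X. Zhou, H. Yuan, C. J. Li and Q. Sun. Stochastic modified equations for continuous limit of stochastic ADMM. arXiv:2003.03532, 2020.

[3] G. França, D. P. Robinson and R. Vidal. ADMM and accelerated ADMM as continuous dynamical systems. *ICML*, 2018.

[4] H. Yuan, Y. Zhou, C. J. Li and Q. Sun. Differential inclusions for modeling nonsmooth ADMM variants: a continuous limit theory. *ICML*, 2019.

[5] Q. Li, C. Tai and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*, 2017.

[6] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming* 55, 1992.

[7] B. S. He, H. Yang and S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *Journal of Optimization Theory and Applications* 106, 2000.

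[8] Z. Xu, M. A. T. Figueiredo, X. Yuan, C. Studer and T. Goldstein. Adaptive relaxed ADMM: convergence theory and practical implementation. *CVPR*, 2017.

[9] U. Jang, K. Sun, W. Yin and E. K. Ryu. ALiA: adaptive linearized ADMM. arXiv:2602.15000, 2026.

[10] K. Liu, M. Chen, S. Xiong and Y. Xia. Equilibrium bias and convergence in augmented primal–dual dynamics with sampled constraints. arXiv:2609.13925, 2026.

[11] S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[12] S. Taniguchi et al. ADOPT: modified Adam can converge with any $\beta_2$ with the optimal rate. *NeurIPS*, 2024.

[13] G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability* 44, 2007.

[14] S. Hottovy, A. McDaniel, G. Volpe and J. Wehr. The Smoluchowski–Kramers limit of stochastic differential equations with arbitrary state-dependent friction. *Communications in Mathematical Physics* 336, 2015.

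[15] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
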